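# The Attainable Accuracy of Anderson Acceleration with Inaccurate Function Evaluations: Local Improvement Without a Coefficient Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unmodified Anderson acceleration of depth $m$, in an inner product norm, when each evaluation of the fixed point map has an error of size at most $\varepsilon$. The map is a contraction with constant $c$ that is differentiable at its fixed point. The local improvement theorem of Toth et al. assumes that the least squares coefficients stay bounded. We make no such assumption. If the map is affine, or if $m=1$ and the initial iterate is good, the residual decays linearly until it is at most $60\Lambda_m\varepsilon$, where $\Lambda_m=\frac{2}{1-c}\sum_{j<m}(\frac{c}{1-c})^j$. For nonlinear maps and $m\ge2$ the local result holds with an additional superlinear remainder, which periodic restarts from the best iterate remove. The level $\Lambda_m\varepsilon$ is optimal up to an absolute constant. There are linear problems whose residuals stay above any prescribed fraction of $(\Lambda_m-1)\varepsilon$, forever for some choice of minimizers, and for any prescribed number of steps with unique minimizers.

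**Key words.** nonlinear equations, Anderson acceleration, local improvement, attainable accuracy

**AMS subject classifications.** 65H10, 65B05

## 1. Introduction

We seek a solution $u^*\in R^N$ of $u=G(u)$ when $G$ can only be evaluated approximately. Write $F(u)=G(u)-u$ and $e=u-u^*$, and let $\mathcal B(\rho)$ be the closed ball of radius $\rho$ about $u^*$. Throughout, $\|\cdot\|$ is induced by an inner product and $\|\cdot\|_1$ is the $\ell^1$ norm of a coefficient vector.

Anderson acceleration [1] of depth $m\ge1$, or Anderson($m$), forms each iterate from the last $m+1$ evaluations. In Algorithm 1, $\xi_k$ is the error in the $k$th evaluation and $r_k=F(u_k)+\xi_k$ is the computed residual.

> **Algorithm 1.** Anderson($m$) with inaccurate evaluations.
>
> For $k=0,1,\dots$:
> 1. Set $m_k=\min(m,k)$ and compute $r_k=G(u_k)+\xi_k-u_k$.
> 2. Choose $\alpha^k$ to minimize $\|\sum_{i=k-m_k}^k\alpha_i^kr_i\|$ subject to $\sum_i\alpha_i^k=1$.
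> 3. Set $u_{k+1}=\sum_{i=k-m_k}^k\alpha_i^k(u_i+r_i)$.

Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery [12] extended the convergence theory of Toth and Kelley [13] to this setting. Their result is a local improvement theorem in the sense of Dennis and Walker [5].

**Theorem 1** ([12, Theorem 2]). *Let $G$ be a Lipschitz continuously differentiable contraction near $u^*$ with constant $c$, and let $\hat c\in(c,1)$. Suppose that $\|\xi_k\|\le\varepsilon$ and*

$$\|\alpha^k\|_1\le M_\alpha\quad\text{for all }k.\tag{1}$$

*If $\|e_0\|$ and $\varepsilon$ are small enough, then for all $k$, with a constant $C$ close to one,*

$$\|F(u_k)\|\le\hat c^k\|F(u_0)\|+C\,\frac{M_\alpha+c}{1-\hat c}\,\varepsilon.\tag{2}$$

Hypothesis (1) concerns the output of the algorithm and depends on the unknown errors. Theorem 1 therefore does not say what accuracy the method will reach on a given problem, nor how that accuracy depends on the depth.

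Later work controls the coefficients by a hypothesis or by a change to the algorithm. Pollock and Rebholz [10] replace (1) by quantitative linear independence of the residual differences, and Xue [14] carries their one-step analysis over to errors proportional to the residual. Lupo Pasini and Laiu [9] give tolerances under which approximate calculations preserve convergence on linear problems. The coefficients are constrained in [2, 3] and in the nonlinear theory of Lerman and Zhang [8]. Chupin, Dupuy, Legendre, and Séré [4] obtain a priori coefficient bounds, with exact evaluations, for two variants that adapt the depth. For the unmodified method with exact evaluations, Quartz, Liu, and De Sterck [11] prove local convergence at depth one, find the Lipschitz threshold for global convergence at that depth, and show that global convergence fails for $m\ge2$.

The aim of this paper is to find the accuracy that Algorithm 1 attains with no condition on its coefficients. As in the local results of [8, 11], we need a derivative only at the solution.

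**Assumption 1.1.** *$G$ is defined on a set $D\supset\mathcal B(\rho_G)$, where $\rho_G>0$, and is differentiable at $u^*$. There is $c\in(0,1)$ such that $\|G(u)-u^*\|\le c\|e\|$ for all $u\in D$.*

We set $\delta=1-c$ and $A=G'(u^*)$. Then $\|A\|\le c$ and

$$\delta\|e\|\le\|F(u)\|\le(1+c)\|e\|\qquad(u\in D).\tag{3}$$

We measure the nonlinearity by $\Delta(u)=G(u)-u^*-Ae$ and

$$\omega(t)=\sup_{u\in D,\ 0<\|e\|\le t}\frac{\|\Delta(u)\|}{\|e\|},\qquad\psi(t)=\frac{6t}{\delta}\,\omega\Big(\frac{3t}{\delta}\Big),$$

with $\omega(0)=0$. Thus $\psi(t)=o(t)$ as $t\to0$. If $G'$ is Lipschitz continuous near $u^*$, then $\psi(t)=O(t^2)$, and if $G$ is affine, then $\psi=0$.

Two constants govern the results:

$$M_j=1+2\sum_{i=1}^j\Big(\frac c\delta\Big)^i,\qquad\Lambda_m=\frac2\delta\sum_{i=0}^{m-1}\Big(\frac c\delta\Big)^i.$$

Direct calculation gives

$$M_0=1,\qquad\delta M_{j+1}=1+cM_j,\qquad\Lambda_m=\frac{1+M_{m-1}}{\delta}=M_m+M_{m-1}\ge2.\tag{4}$$

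Theorem 2 shows that, from a good initial iterate, the residual decays linearly to $60\Lambda_m\varepsilon$ if $m=1$ or $G$ is affine. In the remaining case it does so up to a term involving $\psi$. Theorem 4 shows that the level $\Lambda_m\varepsilon$ is optimal up to an absolute constant.

We also show that $M_m$ is the best possible value of $M_\alpha$ for affine maps with exact evaluations. Inserting that value in (2) would give a level of order $\Lambda_m\varepsilon/(1-c)$, so Theorem 2 gains a further factor of $1-c$.

Our starting point is that a residual which has been reduced cannot lie close to the affine hull of its predecessors. This idea appears in the analysis of adaptive depth in [4], and a related one controls the residual basis of simpler GMRES [7]. Garner, Lerman, and Zhang [6] use the complementary fact that little progress forces small least squares corrections. To our knowledge, the sharp coefficient bound, the compensation estimate in Lemma 3, and the matching bounds on the attainable accuracy are new.

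### 1.1. Classes of errors

In the deterministic case we assume only that

$$\|\xi_k\|\le\varepsilon\quad\text{for all }k.\tag{5}$$

The errors may depend on the whole history of the iteration. This includes the model $\xi_k=\xi(u_k)$ of [12], and our lower bounds hold within that narrower model.

In the stochastic case each evaluation uses $N_{MC}$ Monte Carlo trials, and we use a conditional form of the tail assumption in [12].

**Assumption 1.2.** *There is a function $c_G$ such that, for all $k$ and $p\in(0,1)$, whenever $u_k\in\mathcal B(\rho_G)$,*

$$\operatorname{Prob}\big(\|\xi_k\|>c_G(p)/\sqrt{N_{MC}}\ \big|\ \xi_0,\dots,\xi_{k-1}\big)\le p.$$

## 2. Theory

We first prove three lemmas on the least squares problem. We then treat bounded errors and deduce the stochastic result. We abbreviate $\Lambda=\Lambda_m$.

### 2.1. Bounds on the coefficients

For a family of vectors $X=(x_0,\dots,x_n)$, let $s(X)$ be the point of least norm in its affine hull and let $\sigma(X)=\|s(X)\|$. Then

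$$\langle s(X),p\rangle=\sigma(X)^2\quad\text{for every }p\text{ in the affine hull of }X.\tag{6}$$

We say that $W$ is a *coefficient bound* for $X$ if both of the following hold.

- (a) $X$ is affinely independent, and the affine coefficients $\alpha$ of $s(X)$ satisfy $\|\alpha\|_1\le W$.
- (b) $\sigma(X)\|z\|_1\le W\|\sum_iz_ix_i\|$ for all $z\in R^{n+1}$.

If $\sigma(X)>0$, then (b) implies (a). A single vector has coefficient bound $1$.

**Lemma 1.** *Let $W$ be a coefficient bound for $X=(x_0,\dots,x_j)$, and let $\sigma(X)>0$. Suppose that $\|x\|\le q\,\sigma(X)$ with $q<1$. Put $X^+=(x_0,\dots,x_j,x)$ and $\tau=\sigma(X^+)/\sigma(X)$. Then*

$$\sqrt{1-\tau^2}\;\frac{1+qW}{1-q}$$

*is a coefficient bound for $X^+$.*

*Proof.* Scale so that $\sigma(X)=1$, and write $s=s(X)$ and $s^+=s(X^+)$. Since $\|x\|<1$, the vector $x$ is outside the affine hull of $X$. Hence $X^+$ is affinely independent. Also $\tau\le\|x\|<1$.

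Let $t$ be the coefficient of $x$ in $s^+$. Applying (6) to both families gives $\tau^2=\langle s,s^+\rangle=1-t+t\langle s,x\rangle$. Therefore

$$0<t=\frac{1-\tau^2}{1-\langle s,x\rangle}\le\frac{1-\tau^2}{1-q}.\tag{7}$$

Suppose that $\tau=0$. Then (b) is trivial for $X^+$. The terms of $s^+=0$ that involve $X$ sum to $-tx$, so (b) for $X$ gives $\|\alpha\|_1\le t(1+qW)$. Now (a) follows from (7).

Suppose that $\tau>0$. Let $P$ be the orthogonal projector onto the span of $X$, and let $U=\|(I-P)x\|$. By (6), $s^+-\tau^2s$ is orthogonal to $x_0,\dots,x_j$, so $Ps^+=\tau^2s$. Since $(I-P)s^+=t(I-P)x$, we get $\tau^2=\tau^4+t^2U^2$. Thus $U>0$ and, by (7),

$$\frac\tau U=\frac{t}{\sqrt{1-\tau^2}}\le\frac{\sqrt{1-\tau^2}}{1-q}.\tag{8}$$

Given $z$, put $v=\sum_{i\le j}z_ix_i$ and $p=v+z_{j+1}x$. Then $|z_{j+1}|=\|(I-P)p\|/U$ and $v=Pp-z_{j+1}Px$. The Cauchy–Schwarz inequality gives

$$\|v\|\le\|Pp\|+\frac{\|Px\|}{U}\|(I-P)p\|\le\frac{\|x\|}{U}\|p\|.$$

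Hence $\|z\|_1\le|z_{j+1}|+W\|v\|\le(1+qW)\|p\|/U$. Multiplying by $\tau$ and using (8) proves (b) for $X^+$. ∎

Let $R\ge0$ and write $\sigma_j=\sigma(x_0,\dots,x_j)$. We call $(x_0,\dots,x_n)$ an *$R$-chain* if $n=0$, or if

$$\sigma_{n-1}>14R\qquad\text{and}\qquad\|x_{j+1}\|\le c\sigma_j+\delta R\quad(0\le j<n).$$

Removing vectors cannot decrease $\sigma$. Deleting the first or the last member of an $R$-chain therefore leaves an $R$-chain.

**Lemma 2.** *An $R$-chain $(x_0,\dots,x_n)$ has coefficient bound $\frac43M_n$. If $R=0$, it has coefficient bound $M_n$.*

*Proof.* For $j<n$ put

$$\theta_j=\frac R{\sigma_j}<\frac1{14},\qquad q_j=c+\delta\theta_j,\qquad\tau_j=\frac{\sigma_{j+1}}{\sigma_j},\qquad f_j=\sqrt{1-\tau_j^2}\;\frac{1+\theta_j}{1-\theta_j}.$$

Then $\|x_{j+1}\|\le q_j\sigma_j$ and $1-q_j=\delta(1-\theta_j)$. By (4) and $M_j\le M_{j+1}$,

$$1+q_jM_j\le\delta(1+\theta_j)M_{j+1}.$$

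So if $CM_j$, with $C\ge1$, is a coefficient bound for $(x_0,\dots,x_j)$, Lemma 1 gives the bound $Cf_jM_{j+1}$ for $(x_0,\dots,x_{j+1})$. By induction, $M_n\prod_{j<n}\max(1,f_j)$ is a coefficient bound for the chain. If $R=0$, the product equals one.

In general, $\tau_j>1/2$ implies $f_j^2\le\frac34(\frac{15}{13})^2<1$. Let $J$ be the set of $j<n$ with $\tau_j\le1/2$. The $\theta_j$ are nondecreasing and at least double from one index in $J$ to the next. Hence $S=\sum_{j\in J}\theta_j\le1/7$, and

$$\prod_{j<n}\max(1,f_j)\le\prod_{j\in J}\frac{1+\theta_j}{1-\theta_j}\le\frac{1+S}{1-S}\le\frac43.\qquad∎$$

**Corollary 1.** *Let $G$ be affine with $\|A\|\le c$, and let the evaluations be exact. If $r_k\ne0$, then $\alpha^k$ is unique and $\|\alpha^k\|_1\le M_{m_k}$.*

*Proof.* Here $r_{j+1}=A\bar r_j$, where $\bar r_j=\sum_i\alpha_i^jr_i$. Let $a=k-m_k$. For $a\le j<k$, the window at step $j$ contains $r_a,\dots,r_j$, so $\|r_{j+1}\|\le c\,\sigma(r_a,\dots,r_j)$. Since $r_k\ne0$, the family $(r_a,\dots,r_k)$ is a $0$-chain. ∎

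The next lemma gives the sharp noise level. It says that coefficients much larger than those of depth $m-1$ occur only when the oldest vector lowers the minimum by enough to pay for the errors they amplify.

**Lemma 3.** *Let $(x_0,\dots,x_m)$ be an $R$-chain, and let $\alpha$ be the coefficients of $s=s(x_0,\dots,x_m)$. Put $\sigma=\|s\|$ and $d=\sigma(x_1,\dots,x_m)$. If $0\le\eta\le R/(4\Lambda)$, then*

$$c\sigma+\eta\|\alpha\|_1\le cd+4M_{m-1}\eta.$$

*Proof.* Since $\sigma\le d$, the claim holds whenever $\|\alpha\|_1\le4M_{m-1}$. If $c\le1/2$, then (4) gives $M_m\le3M_{m-1}$, and Lemma 2 finishes the proof. Assume that $c>1/2$.

By Lemma 2, $W=\frac43M_{m-1}$ is a coefficient bound for both $(x_0,\dots,x_{m-1})$ and $(x_1,\dots,x_m)$. Let $s^-$ and $s'$ be the points of least norm for these two families. Let $\alpha'$ be the coefficients of $s'$, with $\alpha'_0=0$. Put $\ell=\|s^-\|>14R$ and $q=c+\delta/14$. Then

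$$\sigma\le d\le\|x_m\|\le q\ell.$$

Let $g=\|s^--s\|$ and $h=\|s'-s\|$. By (6), $g^2=\ell^2-\sigma^2>0$ and $h^2=d^2-\sigma^2$. Finally, put

$$\beta=\ell^2-\langle s^-,x_m\rangle\ge(1-q)\ell^2.$$

Every affine combination $p=\sum z_ix_i$ satisfies $\langle s^-,p\rangle=\ell^2-z_m\beta$. Taking $p=s$ and $p=s'$, and using $s\perp s'-s$, we obtain

$$\alpha_m\beta=g^2,\qquad|\alpha_m-\alpha_m'|\,\beta=|\langle s^--s,\,s'-s\rangle|\le gh.\tag{9}$$

*Case 1: $h\le g/2$.* By (9), $y=\alpha_m/\alpha'_m$ lies in $[2/3,2]$. The vector $\alpha-y\alpha'$ has last entry zero and represents $s-ys'$. Moreover,

$$\|s-ys'\|^2=(1-y)^2\sigma^2+y^2h^2\le\sigma^2+g^2=\ell^2.$$

Property (b) for $(x_0,\dots,x_{m-1})$ gives $\|\alpha-y\alpha'\|_1\le W$. Hence $\|\alpha\|_1\le3W=4M_{m-1}$.

*Case 2: $h>g/2$.* Now $g^2\le4(d^2-\sigma^2)\le8\ell(d-\sigma)$, so (9) gives

$$0<\alpha_m\le\frac{8(d-\sigma)}{(1-q)\ell}.$$

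The vector $s-\alpha_mx_m$ has norm at most $(1+\alpha_m)\ell$. Property (b) therefore gives $\|\alpha\|_1\le W+(1+W)\alpha_m$. We have $1+W\le\frac43\delta\Lambda$, $1-q=\frac{13}{14}\delta$, and $\Lambda\eta/\ell\le1/56$. Consequently,

$$\eta\|\alpha\|_1\le W\eta+\tfrac8{39}(d-\sigma)\le4M_{m-1}\eta+c(d-\sigma).\qquad∎$$

### 2.2. Uniformly bounded errors

**Theorem 2.** *Let Assumption 1.1 hold, and let $m\ge1$ and $\hat c\in(c,1)$. There is $\rho>0$, depending only on $c$, $\hat c$, $m$, $\rho_G$, and $\omega$, with the following property. For every $\varepsilon>0$, every $u_0\in\mathcal B(\rho)$, and every error sequence satisfying (5), there is an index*

$$K\le K_*=\left\lceil\frac{\log\max\{1,\|F(u_0)\|/(50\Lambda_m\varepsilon)\}}{\log(1/\hat c)}\right\rceil$$

*for which the following statements hold.*

*(i) The iterates $u_0,\dots,u_K$ lie in $\mathcal B(\rho_G)$. For $k<K$, the minimizer $\alpha^k$ is unique and $\|\alpha^k\|_1\le\frac43M_{m_k}$.*

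*(ii) For $0\le k\le K$,*

$$\|F(u_k)\|\le\hat c^k\|F(u_0)\|+6\Lambda_m\varepsilon,\qquad\|e_k\|\le\hat c^k\,\frac{1+c}{1-c}\|e_0\|+\frac{6\Lambda_m\varepsilon}{1-c}.\tag{10}$$

*(iii) For every $j$ with $0\le j\le\max(0,K-2m)$,*

$$(1-c)\|e_K\|\le\|F(u_K)\|\le60\Lambda_m\big(\varepsilon+\psi(\|F(u_j)\|)\big).\tag{11}$$

*If $m=1$, the term $\psi$ may be omitted. If $G$ is affine on $R^N$, then $\psi=0$ and one may take $\rho=\infty$ and $\hat c=c$.*

*Proof.* Choose $\rho$ so that $3\rho\le\delta\rho_G$ and so that $w=\frac6\delta\,\omega(6\rho/\delta)$ satisfies

$$56\Lambda w\le\frac1{57},\qquad4\Lambda w\le(\hat c-c)\hat c^{\,m-1}.\tag{12}$$

If $G$ is affine on $R^N$, then $w=0$, and these conditions allow $\rho=\infty$ and $\hat c=c$.

If $\|r_0\|\le57\Lambda\varepsilon$, then $K=0$ has all the required properties. Assume that $\|r_0\|>57\Lambda\varepsilon$. Since $\Lambda\ge2$, any iterate with $\|r_j\|>57\Lambda\varepsilon$ satisfies

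$$\|e_j\|\le2\|r_j\|/\delta,\qquad\|r_j\|\le1.01\|F(u_j)\|.\tag{13}$$

In particular, $\|r_0\|\le3\rho$. Set $r_j=r_0$ for $j<0$, and define

$$w_j=\frac6\delta\,\omega\Big(\frac{2\|r_j\|}\delta\Big),\qquad\eta_k=\varepsilon+w_{k-m}\|r_{k-m+1}\|,\qquad R_k=4\Lambda\eta_k.$$

Note that $w_0\le w$. For $k\ge0$ let

$$d_k=\sigma(r_{\max(0,k-m+1)},\dots,r_k)\le\|r_k\|.$$

Thus $d_k$ is the least squares minimum over at most $m$ residuals, one fewer than in a full window.

Call $k\ge0$ *regular* if $\|r_k\|>57\Lambda\varepsilon$ and, when $k\ge1$, also $d_{k-1}>14R_{k-m}$. We claim that if $0,\dots,k$ are regular, then $\alpha^k$ is as in (i), $u_{k+1}\in\mathcal B(\rho_G)$, and

$$\|r_{k+1}\|\le cd_k+\delta R_k.\tag{14}$$

We argue by induction. Suppose that $0,\dots,k$ are regular and that the claim holds for all smaller indices.

*Monotonicity.* Suppose that $j<k$ and $\|r_0\|\ge\dots\ge\|r_j\|$. Then $R_i$ is nonincreasing for $i\le j$. Regularity of $j+1$ gives $R_j\le R_{j+1-m}<d_j/14$, so (14) yields $\|r_{j+1}\|\le d_j\le\|r_j\|$. It follows that $\|r_i\|$, $w_i$, $\eta_i$, and $R_i$ are nonincreasing for $i\le k$.

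*The coefficients.* Let $a=k-m_k$. For $a\le j<k$ we have $d_j\le\sigma(r_a,\dots,r_j)$ and $R_j\le R_{k-m}$. If $k\ge1$, we also have $\sigma(r_a,\dots,r_{k-1})=d_{k-1}>14R_{k-m}$. By (14) for the earlier indices, $(r_a,\dots,r_k)$ is an $R_{k-m}$-chain. Lemma 2 proves the assertion about $\alpha=\alpha^k$.

Put $\bar r=\sum_i\alpha_ir_i$. Then

$$c\|\bar r\|+\eta_k\|\alpha\|_1\le cd_k+4M_{m-1}\eta_k.\tag{15}$$

For $k\ge m$ this is Lemma 3, since $\eta_k\le\eta_{k-m}$. For $k<m$ it follows from $\|\bar r\|=d_k$ and $\|\alpha\|_1\le\frac43M_{m-1}$.

*The perturbation.* Write $r_i=(A-I)e_i+\zeta_i$, where $\zeta_i=\xi_i+\Delta(u_i)$. Since $e_{k+1}=\sum_i\alpha_ie_i+\bar r$,

$$(A-I)e_{k+1}=A\bar r-\sum_i\alpha_i\zeta_i.\tag{16}$$

Let $\varrho=\|r_{k-m+1}\|$. We have

$$\sum_i|\alpha_i|\,\|r_i\|\le3\|\alpha\|_1\varrho.\tag{17}$$

For $k<m$ this is immediate, because $\varrho=\|r_0\|$. For $k\ge m$, the vector $\bar r$ and all $r_i$ with $a<i\le k$ have norm at most $\varrho$. Hence

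$$|\alpha_a|\|r_a\|\le\|\bar r\|+\sum_{i>a}|\alpha_i|\|r_i\|\le2\|\alpha\|_1\varrho,$$

and (17) follows.

By (13), $\|\Delta(u_i)\|\le\frac13w_{k-m}\|r_i\|$ for $a\le i\le k$. Together with (17), this gives $\|\sum_i\alpha_i\zeta_i\|\le\eta_k\|\alpha\|_1$. From (15), (16), and (4) we obtain

$$\|(A-I)e_{k+1}\|\le cd_k+4M_{m-1}\eta_k\le cd_k+\delta R_k.\tag{18}$$

*The new residual.* We have $d_k\le\|r_k\|\le\varrho$. Also $R_k\le\varrho$, by (12) and $\varrho>57\Lambda\varepsilon$. So (18) implies

$$\|e_{k+1}\|\le\varrho/\delta\le3\rho/\delta\le\rho_G.$$

Thus $u_{k+1}\in\mathcal B(\rho_G)$ and $\|\Delta(u_{k+1})\|\le w_{k-m}\varrho$, which gives $\|\zeta_{k+1}\|\le\eta_k$. The first inequality in (18) now yields

$$\|r_{k+1}\|\le cd_k+(1+4M_{m-1})\eta_k\le cd_k+\delta R_k.$$

This proves the claim.

Let $K\ge1$ be the first index that is not regular. We show below that it exists. The claim gives (i).

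*The rate.* Put $\mu=4\delta\Lambda w$. For $k<K$, (14) implies

$$\|r_{k+1}\|\le c\|r_k\|+4\delta\Lambda\varepsilon+\mu\|r_{k-m+1}\|.$$

By (12), $c+\mu\hat c^{\,1-m}\le\hat c$ and $5c+4\delta+5\mu\le5$. The inequality

$$\|r_k\|\le\hat c^k\|r_0\|+5\Lambda\varepsilon$$

is trivial for $k\le0$, and so follows by induction for $k\le K$. Since $2\varepsilon\le\Lambda\varepsilon$, this and (3) prove (10).

For $k<K$, regularity gives $\|F(u_k)\|>56\Lambda\varepsilon$. Then (10) forces $\hat c^k\|F(u_0)\|>50\Lambda\varepsilon$. Hence $K$ is finite and $K\le K_*$.

*The last iterate.* If $\|r_K\|\le57\Lambda\varepsilon$, then $\|F(u_K)\|\le58\Lambda\varepsilon$ and we are done. Otherwise $d_{K-1}\le14R_{K-m}$. Since $R_{K-1}\le R_{K-m}$, (14) gives

$$\|r_K\|\le14R_{K-m}=56\Lambda\big(\varepsilon+w_{K-2m}\|r_{K-2m+1}\|\big).$$

For $j$ as in (iii), monotonicity and (13) give

$$w_{K-2m}\|r_{K-2m+1}\|\le w_j\|r_j\|\le1.01\,\psi(\|F(u_j)\|).$$

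This proves (11).

If $m=1$, the second alternative cannot occur. Indeed, (12) and regularity of $K-1$ give

$$14R_{K-1}=56\Lambda\varepsilon+56\Lambda w_{K-2}\|r_{K-1}\|<\|r_{K-1}\|=d_{K-1}.\qquad∎$$

The radius $\rho$ does not depend on $\varepsilon$. When $G'$ is Lipschitz continuous, (11) shows that the guarantee ends above the noise level only if the residual has been squared, up to a constant, within $2m$ steps.

Theorem 2 has two restrictions that Theorem 1 does not have, and neither can simply be dropped once (1) is abandoned. First, its estimates end at $K$. Subsection 3.3 shows that later iterates can be arbitrarily large. Second, (11) contains $\psi$ when $m\ge2$. Without that term, letting $\varepsilon\to0$ would show that every exact run started near $u^*$ reaches or converges to $u^*$. For each $m\ge2$, Lerman and Zhang [8, Proposition S7.2] exhibit an analytic local contraction on which some choices of minimizers diverge from arbitrarily good initial iterates.

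Periodic restarts remove both restrictions. Fix $n\ge1$. Given $v_i$, run Algorithm 1 from $u_0=v_i$ until $r_n$ has been computed, stopping earlier if an iterate leaves $D$. Let $v_{i+1}$ be the evaluated iterate with the smallest computed residual. This procedure does not inspect the coefficients and does not use $c$ or $\varepsilon$.

**Corollary 2.** *Let Assumption 1.1 and (5) hold, and let $m,n\ge1$ and $\hat c\in(c,1)$. There are $\rho',\varepsilon'>0$ such that $v_0\in\mathcal B(\rho')$ and $0<\varepsilon\le\varepsilon'$ imply*

$$\|F(v_i)\|\le\hat c^{\,ni}\|F(v_0)\|+\frac{61\Lambda_m\varepsilon}{1-\hat c^{\,n}}\qquad\text{for all }i\ge0.$$

*Proof.* Choose $t_0\in(0,\delta\rho]$ so that $60\Lambda\psi(t)\le\hat c^{\,n}t$ for $t\le t_0$. Suppose that $\|F(v_i)\|\le t_0$. Then $v_i\in\mathcal B(\rho)$ by (3). By (10), or by (11) with $j=0$, the iterate $u_{\min(n,K)}$ has residual at most $\hat c^{\,n}\|F(v_i)\|+60\Lambda\varepsilon$. Selecting by computed residuals loses at most $2\varepsilon\le\Lambda\varepsilon$, so

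$$\|F(v_{i+1})\|\le\hat c^{\,n}\|F(v_i)\|+61\Lambda\varepsilon.$$

With $\rho'=t_0/2$ and $\varepsilon'=(1-\hat c^{\,n})t_0/(61\Lambda)$, the condition $\|F(v_i)\|\le t_0$ holds for all $i$. Summing the recurrence gives the result. ∎

### 2.3. Random errors

Theorem 3 of [12] imposes (1) on coefficients that are themselves random. That hypothesis is no longer needed to reach the level in (11).

**Theorem 3.** *Let Assumptions 1.1 and 1.2 hold. Let $m$, $\hat c$, $\varepsilon$, $u_0$, and $K_*$ be as in Theorem 2, and let $p\in(0,1)$. If*

$$N_{MC}\ge\varepsilon^{-2}\,c_G\big(p/(K_*+1)\big)^2,$$

*then, with probability at least $1-p$, the conclusions of Theorem 2 hold for some $K\le K_*$.*

*Proof.* Let $E_k$ be the event that $u_0,\dots,u_k\in\mathcal B(\rho_G)$ and $\|\xi_k\|>\varepsilon$. The union of $E_0,\dots,E_{K_*}$ has probability at most $p$.

Outside that union, replace by zero all errors after index $K_*$ and all errors from the first exit from $\mathcal B(\rho_G)$ onward. The modified sequence satisfies (5). By Theorem 2, the modified run stays in the ball through an index $K\le K_*$. The two runs therefore coincide through $K$. ∎

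## 3. Examples

The examples in this section are exact constructions. They show that $\Lambda_m$ and $M_m$ describe the method and are not artifacts of the proof.

**Theorem 4.** *Let $m\ge1$, $c\in(0,1)$, $\varepsilon>0$, and $\vartheta\in(0,1)$.*

*(i) There are a linear map $G(u)=Au$ on $R^m$ with $\|A\|\le c$, an error function with $\|\xi(u)\|\le\varepsilon$, an initial iterate, and a choice of minimizers in Algorithm 1 such that, for all $k\ge0$,*

$$\|F(u_k)\|\ge\vartheta(\Lambda_m-1)\varepsilon,\qquad\|e_k\|\ge\frac{\vartheta(\Lambda_m-1)\varepsilon}{1-c}.\tag{19}$$

*(ii) For every $n$, there is such a problem on $R^{2m+1}$ for which, at every step $k\le n$, the minimizer is unique and (19) holds.*

### 3.1. Stagnation

*Proof of Theorem 4(i).* By scaling we may take $\varepsilon=1$. Fix $b\in(0,c)$, and let $\tilde M_j$ and $\tilde\Lambda$ be the values of $M_j$ and $\Lambda_m$ with $b$ in place of $c$. Let $\nu_0,\dots,\nu_{m-1}$ be an orthonormal basis, and put $\nu=\nu_{m-1}$. For a large parameter $T$, define

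$$s_j=\tilde\Lambda\sum_{l=j}^{m-1}T^{m-1-l}\nu_l\quad(0\le j\le m-1),\qquad s=s_{m-1}=\tilde\Lambda\nu.$$

We will arrange for the computed residuals to be

$$r_0=s_0,\qquad r_{j+1}=bs_j+(1-b)s_{j+1}\quad(0\le j\le m-2),\qquad r_k=s\quad(k\ge m).\tag{20}$$

They all lie in the hyperplane $\langle x,\nu\rangle=\tilde\Lambda$, whose point of least norm is $s$. The errors will be $\xi_k=\chi_k\nu$, where $\chi_k=(-1)^{m-k}$ for $k\le m$, and $\chi_{m+1},\chi_{m+2},\dots$ are distinct numbers in $(0,1)$.

For $j<m$, the affinely independent families $(r_0,\dots,r_j)$ and $(s_0,\dots,s_j)$ have the same affine hull. Its point of least norm is $s_j$, because $\langle s_i,s_j\rangle=\|s_j\|^2$ for $i\le j$. From $s_{j+1}=(r_{j+1}-bs_j)/(1-b)$ and (4), the coefficients $\alpha^j$ of $s_j$ satisfy

$$\operatorname{sign}\alpha_i^j=(-1)^{j-i},\qquad\|\alpha^j\|_1=\tilde M_j\qquad(j<m).\tag{21}$$

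Hence $\sum_i\alpha_i^j\xi_i=-\chi_{j+1}\tilde M_j\nu$.

Define $A$ on the basis $s_0,\dots,s_{m-1}$ by

$$As_j=r_{j+1}-\chi_{j+1}(1+\tilde M_j)\nu.$$

Since $1+\tilde M_{m-1}=(1-b)\tilde\Lambda$, we have $As=bs$. For $j\le m-2$ we have $(A-bI)s_j=O(T^{m-2-j})$, while $s_j/(\tilde\Lambda T^{m-1-j})\to\nu_j$. Thus $A\to bI$ as $T\to\infty$, and $\|A\|\le c$ for large $T$.

Choose $u_0$ so that $F(u_0)=r_0-\xi_0$. If the computed residuals agree with (20) through an index $j<m$, then (16) gives

$$F(u_{j+1})+\xi_{j+1}=As_j+\chi_{j+1}(\tilde M_j+1)\nu=r_{j+1}.$$

So they agree through index $m$.

For $k\ge m$ put $t_k=(\chi_k-1)/(1+\tilde M_{m-1})$. These numbers are distinct, they lie in $(-1/2,0]$, and $t_m=0$. Since $As=bs$,

$$F(u_m+t_ks)+\xi_k=s.$$

It remains to choose minimizers that give $u_k=u_m+t_ks$ for all $k>m$.

At step $m$, both $\alpha^{m-1}$ and the unit weight on $r_m$ represent $s$, so all their affine combinations are minimizers. Give them weights $1-t_{m+1}$ and $t_{m+1}$, respectively. They produce the points $u_m$ and $u_m+s$, so $u_{m+1}=u_m+t_{m+1}s$.

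At a step $k>m$ we have $r_{k-1}=r_k=s$, so any weights $1-\beta_k$ and $\beta_k$ on these two residuals form a minimizer. The choice

$$\beta_k=\frac{t_{k+1}-t_{k-1}-1}{t_k-t_{k-1}}\ne0$$

gives $u_{k+1}=u_m+t_{k+1}s$.

The pairs $(r_k,\chi_k)$ are distinct and every $r_k$ lies in the hyperplane. Hence the vectors $F(u_k)=r_k-\chi_k\nu$ are distinct, and so are the iterates. The errors are therefore values of a function $\xi(u)$, which we set to zero elsewhere.

Finally, $\|F(u_k)\|\ge\tilde\Lambda-1$ and $\|e_k\|\ge(\tilde\Lambda-1)/\|I-A\|$ for every $k$. Taking $b$ close to $c$ and then $T$ large gives (19). ∎

The construction also shows that Corollary 1 is sharp. Use $m+1$ basis vectors and no errors, and define $As_j=r_{j+1}$ for $j<m$ and $As_m=bs_m$. Again $A\to bI$, and (21) gives $\|\alpha^m\|_1=\tilde M_m$. This tends to $M_m$ as $b\to c$.

### 3.2. Unique minimizers

*Proof of Theorem 4(ii).* Start from the example in (i), with a slightly smaller $\varepsilon$ and a slightly larger $\vartheta$. In that example $\alpha_k^k\ne0$ for every $k$. We construct $y_0,y_1,\dots\in R^{m+1}$ such that every window $(y_{k-m_k},\dots,y_k)$ is linearly independent and has $\alpha^k$ as its minimizer.

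Take $y_0\ne0$. Suppose that $y_{k-m_k},\dots,y_{k-1}$ are given and linearly independent. Let $p\ne0$ be the point of least norm in their affine hull. Since $m_k\le m$, there is a vector $v$ orthogonal to all of them with $\|v\|=\|p\|$. Put $\bar y=(p+v)/2$, and define $y_k$ by $\sum_i\alpha_i^ky_i=\bar y$.

The vector $y_k$ has a nonzero component along $v$, so the window is linearly independent. For $k-m_k\le i<k$,

$$\langle\bar y,y_i\rangle=\|p\|^2/2=\|\bar y\|^2.$$

The definition of $y_k$ then gives $\langle\bar y,y_k\rangle=\|\bar y\|^2$ as well. So $\bar y$ is the point of least norm for the window, and $\alpha^k$ is the unique minimizer.

Append $m+1$ coordinates on which $G$ is zero. In these coordinates let $z_0=0$ and $z_{k+1}=\sum_i\alpha_i^k(z_i+y_i)$, and let the error be $y_k+z_k$. The computed residual there is $y_k$.

The squared least squares objective is the sum of the squared objectives of the two blocks. The vector $\alpha^k$ minimizes the first and uniquely minimizes the second, so it is the unique minimizer of the sum. Multiplying all $y_k$ by one small positive number makes the total error at most $\varepsilon$ for $k\le n$. Appending coordinates does not decrease $\|F(u_k)\|$ or $\|e_k\|$, and the iterates remain distinct. ∎

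### 3.3. Behavior after the noise level is reached

Let $N=1$, $G(u)=cu$, and $u_0=u^*=0$. For $\tau\in(0,1)$, take

$$\xi_0=\varepsilon/2,\qquad\xi_1=(1+\delta-\tau)\varepsilon/2.$$

Both errors satisfy (5), and $u_1=r_0=\varepsilon/2$ and $r_1=(1-\tau)\varepsilon/2$. For every $m\ge1$ the minimizer at step one is unique and gives $u_2=\varepsilon/(2\tau)$, which is unbounded as $\tau\to0$. So without (1), no bound of the form (10) can hold for all iterates of the unmodified method.

## 4. Conclusions

We have proved a local improvement theorem for unmodified Anderson acceleration, in an inner product norm, with no hypothesis on the coefficients. For affine contractions, Theorems 2 and 4 determine the worst-case attainable accuracy up to an absolute constant:

$$\frac{\Lambda_m}{2}\le\sup\,\inf_k\frac{\|F(u_k)\|}{\varepsilon}\le60\Lambda_m,\qquad\frac{\Lambda_m}{2(1-c)}\le\sup\,\inf_k\frac{\|e_k\|}{\varepsilon}\le\frac{60\Lambda_m}{1-c}.$$

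The suprema are over all dimensions, affine maps with $\|A\|\le c$, initial iterates, errors satisfying (5), and choices of minimizers. For nonlinear maps the upper bounds hold locally at depth one. At larger depths they hold locally up to the remainder in (11), or with restarts as in Corollary 2.

The dependence on the depth changes at $c=1/2$. For $c<1/2$ we have $\Lambda_m<2/(1-2c)$ at every depth. For $c=1/2$ we have $\Lambda_m=4m$. For $c>1/2$, $\Lambda_m$ grows like $(c/(1-c))^m$.

For fixed $m$ and $c\to1$, the worst-case attainable error is of order $\varepsilon/(1-c)^{m+1}$, whereas Picard iteration attains $\varepsilon/(1-c)$. Each unit of depth thus costs one factor of $1/(1-c)$. This worst-case law is consistent with the coupled reactor computations in [12], where Anderson acceleration needed tighter inner tolerances than Picard iteration.
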